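# Tight limits on efficiently bounding the Lipschitz constants of affine-ReLU functions and one-hidden-layer networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how accurately a polynomial-time algorithm can bound the Lipschitz constant of a shallow ReLU network with $m$ neurons. For a single affine-ReLU layer, treating the neurons separately gives the local Lipschitz constant within a factor $\sqrt m$. We prove that no efficient method achieves $m^{1/2-\delta}$ for any $\delta>0$. For perturbations in a cube, this holds unless $\mathrm P=\mathrm{NP}$. For perturbations in a Euclidean ball, it holds under the randomized Almost-Exponential Time Hypothesis, even with weights in $\{-1,0,1\}$. For networks with one hidden layer, we obtain the Lipschitz constant within a factor $2m+1$ and prove that $m^{1-\delta}$ is NP-hard, even for a scalar output. In the worst case, therefore, no polynomial-time relaxation improves the exponent achieved by elementary analytical bounds.

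## 1 Introduction

### 1.1 Introduction

An upper bound on the Lipschitz constant of a neural network certifies that small input perturbations have small effects. The usual bound multiplies the spectral norms of the weight matrices [3], and it is often far too large. Semidefinite programming [5], polynomial optimization [6] and integer programming [7] give better bounds at a higher cost. Can any efficient method guarantee a bound close to the true constant?

Avant and Morgansen [1] studied the simplest case: one layer $\mathbf{relu}(\mathbf A\mathbf x+\mathbf b)$ on a Euclidean ball. They suspected that maximizing over its activation patterns is intractable, and instead replaced the range of the affine function by a box. This discards all information about which neurons can be active together. They left open the problem of computing tight bounds, especially across several layers.

We show that the discarded information is essentially impossible to recover. Under a complexity hypothesis, an efficient algorithm cannot tell whether some perturbation activates $m^{1-\delta}$ neurons or every perturbation activates at most $m^\delta$. This determines the optimal approximation exponent for one layer. A second construction determines the exponent when a linear output layer is added.

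### 1.2 Related work

The bound of [1] was sharpened in [2]. Both papers evaluate its tightness experimentally.

For one hidden layer, exact computation of the Lipschitz constant is NP-hard [4] and W[1]-hard in the input dimension [8]. Even convex networks are hard to treat to high accuracy [9]. Hardness within a small constant follows from the little Grothendieck problem [10], applied to $\mathbf x\mapsto\|\mathbf A\mathbf x\|_1$. Large inapproximability factors are known for *two* hidden layers. Jordan and Dimakis [7] obtained a polynomial factor, and in fact no finite factor is possible [8]. We know of no earlier polynomial-factor hardness for the Euclidean Lipschitz constant of one hidden layer or of a single affine-ReLU function. The nearest geometric result we know is the constant-factor hardness of covering the most points with a ball [11].

Our reductions start from the hardness of Densest $k$-Subgraph, due to Manurangsi [12], and of Clique, due to Håstad and Zuckerman [14, 15]. Several steps adapt earlier ideas. Subsampling Manurangsi's graphs appears in [16], and our analysis of it is a container argument in the style of Kleitman and Winston [17]. Gaps for intersections of a few sets go back to Lin [18]. Splitting a random sign sum into large and small coefficients is standard [19], as is amplification by graph products [20]. Lemma 4 is a version, for slabs, of the hardness of satisfying the most linear equations proved by Feige and Reichman [21].

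### 1.3 Contributions

The following ratios hold for every fixed $\delta>0$.

| Function | Domain | Achievable | Not achievable | Assumption |
|---|---|---|---|---|
| affine-ReLU | Euclidean ball, or its non-negative part | $\sqrt m$ | $m^{1/2-\delta}$ (Theorem 1) | randomized Almost-ETH |
| affine-ReLU | cube | $\sqrt m$ | $m^{1/2-\delta}$ (Theorem 2) | $\mathrm P\ne\mathrm{NP}$ |
| one hidden layer | $\mathbb R^n$, ball or cube | $2m+1$ | $m^{1-\delta}$ (Theorem 3) | $\mathrm P\ne\mathrm{NP}$ |

The first two rows apply both to the local constant of [1] and to the usual Lipschitz constant on the domain. The third row concerns the usual constant. The Euclidean ball requires the most work, because it has no corners in which to encode a discrete choice.

### 1.4 Notation

Vectors and matrices are bold. The symbol $\|\cdot\|$ means the Euclidean or spectral norm, and logarithms have base two. We write $[N]=\{1,\dots,N\}$. The clique number of a graph is $\omega$. A *non-neighbor* of a vertex is a different vertex that is not adjacent to it. Inputs to algorithms are rational. We ignore the factor $1+o(1)$ lost by computing real quantities to finite precision.

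## 2 Affine-ReLU functions & networks

### 2.1 Functions

Let $\mathbf A\in\mathbb R^{m\times n}$ have rows $\mathbf a_i^T$, and let $\mathbf b\in\mathbb R^m$. The associated affine-ReLU function is

$$\mathbf f(\mathbf x)=\mathbf{relu}(\mathbf A\mathbf x+\mathbf b),\qquad f_i(\mathbf x)=\max(0,\mathbf a_i^T\mathbf x+b_i).$$

Neuron $i$ is *active* at $\mathbf x$ if $f_i(\mathbf x)>0$. A network with one hidden layer is a function $\mathbf W\mathbf f(\mathbf x)$.

### 2.2 Domains

As in [1], we absorb the nominal input into the bias, so that $\mathbf x$ is the perturbation. The domain $\mathcal X$ will be $\mathbb R^n$ or one of

$$\mathcal B_\epsilon=\{\|\mathbf x\|\le\epsilon\},\qquad \mathcal B_\epsilon^+=\{\|\mathbf x\|\le\epsilon,\ \mathbf x\ge\mathbf 0\},\qquad \mathcal C_\epsilon=\{\|\mathbf x\|_\infty\le\epsilon\}.$$

## 3 Lipschitz constants

### 3.1 Local Lipschitz constants

For a function $\mathbf g$, define

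$$L(\mathbf g,\mathcal X)=\sup_{\mathbf x\in\mathcal X\setminus\{\mathbf 0\}}\frac{\|\mathbf g(\mathbf x)-\mathbf g(\mathbf 0)\|}{\|\mathbf x\|},\qquad \operatorname{Lip}(\mathbf g,\mathcal X)=\sup_{\mathbf x\ne\mathbf x'\in\mathcal X}\frac{\|\mathbf g(\mathbf x)-\mathbf g(\mathbf x')\|}{\|\mathbf x-\mathbf x'\|}.$$

The first is the local constant of [1], and $L\le\operatorname{Lip}$. An algorithm *approximates $Q$ within $r$* if it outputs a number in $[Q,rQ]$. A randomized algorithm must do so with probability at least $2/3$.

We control both constants by counting active neurons.

**Lemma 1.** *Consider an affine-ReLU function $\mathbf f$ and the sum $F=\sum_i f_i$.*

1. *If every row has norm at most $w$, and at most $h$ neurons are active at each point of $\mathcal X$, then $\operatorname{Lip}(\mathbf f,\mathcal X)\le w\sqrt{2h}$ and $\operatorname{Lip}(F,\mathcal X)\le2hw$.*
2. *If $\mathbf b\le\mathbf 0$, and $h$ neurons have output at least $1$ at a nonzero $\mathbf x^*\in\mathcal X$, then $L(\mathbf f,\mathcal X)\ge\sqrt h/\|\mathbf x^*\|$ and $L(F,\mathcal X)\ge h/\|\mathbf x^*\|$.*

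*Proof.* In part 1, the vector $\mathbf f(\mathbf x)-\mathbf f(\mathbf x')$ has at most $2h$ nonzero entries, each of magnitude at most $w\|\mathbf x-\mathbf x'\|$. Part 2 follows from $\mathbf f(\mathbf 0)=\mathbf 0$. ∎

### 3.2 Simple upper bounds

The constants of a single neuron can be computed in polynomial time (Appendix A.2). Let $\overline{\mathbf R}$ be the diagonal $0/1$ matrix marking the neurons that are active somewhere in $\mathcal X$. Then $\|\overline{\mathbf R}\mathbf A\|$ is the bound of [1, Theorem 1].

**Proposition 1.** *Consider an affine-ReLU function $\mathbf f$, and let $Q$ be either $L(\cdot,\mathcal X)$ or $\operatorname{Lip}(\cdot,\mathcal X)$. Then*

$$Q(\mathbf f)\le\Big(\sum_iQ(f_i)^2\Big)^{1/2}\le\sqrt m\,Q(\mathbf f).$$

*Moreover, $\operatorname{Lip}(\mathbf f,\mathcal X)\le\|\overline{\mathbf R}\mathbf A\|\le\sqrt m\operatorname{Lip}(\mathbf f,\mathcal X)$.*

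*Proof.* The first inequality follows by bounding each coordinate, and the second from $Q(f_i)\le Q(\mathbf f)$. Next, $|f_i(\mathbf x)-f_i(\mathbf x')|\le\overline R_{ii}|\mathbf a_i^T(\mathbf x-\mathbf x')|$ on $\mathcal X$, which gives the third. Finally, row $i$ of $\overline{\mathbf R}\mathbf A$ has norm $\operatorname{Lip}(f_i,\mathcal X)$, and the spectral norm is at most the Frobenius norm. ∎

The bound of [2, Theorem 2] on $L(\mathbf f,\mathcal B_\epsilon)$ is the spectral norm of a matrix whose rows have norms $L(f_i,\mathcal B_\epsilon)$. So it too is within $\sqrt m$.

With an output layer, neurons can cancel each other. It suffices to account for cancellation between neurons that switch on the same hyperplane.

**Proposition 2.** *Consider a network $\mathbf W\mathbf f$ with $m$ hidden neurons. On each domain of Section 2.2, $\operatorname{Lip}(\mathbf W\mathbf f,\mathcal X)$ can be approximated within $2m+1$ in polynomial time.*

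Appendix A.1 contains the proof.

### 3.3 Intractable problems

We use two known hardness results.

**Fact 1** (Zuckerman [15], after Håstad [14]). *For every $\eta>0$, approximating the clique number of an $N$-vertex graph within $N^{1-\eta}$ is NP-hard.*

**Fact 2** (Manurangsi [12, Section 3, Theorem 7], with Dinur's PCP theorem [13]). *There is a constant $c>0$ with the following property. From a 3SAT formula with $\mu$ clauses, one can compute in polynomial time an equisatisfiable formula with $\nu\le\mu\operatorname{polylog}\mu$ variables. For any integer $\ell\in[\nu^{3/4}/c,\nu/2]$, one can then construct a graph $G$ on $N=2^\ell\binom\nu\ell$ vertices in time $\operatorname{poly}(N,\mu)$. Put $M=\binom\nu\ell$. If the formula is satisfiable, $G$ has an $M$-clique. Otherwise, every $M$ vertices span at most $2^{-c\ell^4/\nu^3}\binom M2$ edges.*

**Hypothesis** (randomized Almost-ETH). *For no constant $\alpha<1$ can a bounded-error randomized algorithm decide 3SAT with $\mu$ clauses in time $O(2^{\mu^\alpha})$.*

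This is the randomized version of the hypothesis that [12] introduces in response to the refutation of ETH reported there. We use its clause form [12, Lemma 4], and only the case $\alpha=0.999$. We do not assume ETH.

Take $\ell=\lceil\nu^{0.995}\rceil$ in Fact 2. Then $\log N=\nu^{0.995+o(1)}$, and $c\ell^4/\nu^3\ge(\log N)^{0.98}$ for large $\nu$. Under the Hypothesis, no randomized polynomial-time algorithm can therefore distinguish the following cases, given $G$ and $2\le M\le N$:

- **Clique case.** $G$ has an $M$-clique.
- **Sparse case.** Every $M$ vertices span at most $\gamma\binom M2$ edges, where $\gamma=2^{-(\log N)^{0.98}}$.

## 4 Activation regions

A neuron with negative bias is active on a cap of the ball. A difference of two parallel neurons can have its slope confined to a slab. This section develops the tools for constructing caps and slabs whose maximum overlap is hard to estimate.

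### 4.1 Small dense subgraphs

For a graph with $N$ vertices, set

$$\tau=\lceil(\log N)^{1/40}\rceil,\qquad\kappa=\tau^{20},\qquad q=2^{\tau^{39}},\qquad P=q^\tau=2^{\kappa^2}.\tag{1}$$

For large $N$ we have $N\le P\le N^2$ and $\gamma\le q^{-5}$. We may assume $M\ge q^2$. Otherwise $\gamma\binom M2<1$, and the two cases are distinguished by checking whether $G$ has an edge.

Our random neurons will have to guess a whole clique with inverse-polynomial probability. We therefore move the gap from sets of size $M$ to sets of size about $\sqrt{\log N}$.

**Lemma 2.** *Let $U$ contain each vertex of $G$ independently with probability $q/M$, and let $H=G[U]$. The following hold with probability $1-o(1)$.*

1. *In the clique case, $H$ has a $\kappa$-clique.*
2. *In the sparse case, every $S\subseteq U$ with $|S|\le\kappa^2$ spans at most $256\tau^3|S|$ edges.*

The proof is in Appendix A.1.

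### 4.2 Random caps

A perturbation in the ball can be concentrated, spread out, or a mixture of the two. The next lemma treats all of these at once. Random signs turn a bound on the support of a row into a tail bound in every direction, with no loss in probability.

**Lemma 3.** *Let $Y$ be a random subset of $[n]$ that contains any given $k$ distinct elements with probability at most $\pi$. Let $a_e=\xi_e$ for $e\in Y$ and $a_e=0$ otherwise, where the $\xi_e$ are uniform signs, independent of each other and of $Y$. Then every $\mathbf x\in\mathcal B_1$ satisfies*

$$\Pr\big[\mathbf a^T\mathbf x>2\sqrt k\,\big]\le\pi.$$

*Proof.* Given $Y$, let its *head* consist of the $k-1$ elements with the largest $x_e^2$, or all its elements if there are fewer. Break ties by index. By Cauchy–Schwarz, the head contributes at most $\sqrt k$ to $\mathbf a^T\mathbf x$. Let $T$ be the contribution of the other elements of $Y$, and let $\sigma^2$ be the sum of $x_e^2$ over them.

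Removing any $k-1$ or fewer elements from $Y$ leaves a sum of squares of at least $\sigma^2$. Summing over one index at a time gives

$$\sigma^{2k}\le\sum_{\substack{e_1,\dots,e_k\in Y\\ \text{distinct}}}x_{e_1}^2\cdots x_{e_k}^2.$$

Hence $\mathbb E\,\sigma^{2k}\le\pi\|\mathbf x\|^{2k}\le\pi$. The even moments of a random sign sum are at most those of a Gaussian with the same variance, so

$$\mathbb E[T^{2k}\mid Y]\le(2k-1)!!\,\sigma^{2k}\le k^k\sigma^{2k}.$$

Markov's inequality gives $\Pr[T>\sqrt k]\le\pi$. ∎

### 4.3 Slabs

For a graph on $[N]$ and $\mathbf x\in\mathbb R^N$, define

$$\operatorname{Cl}(\mathbf x)=\{v:\ x_v>0,\text{ and }x_w<0\text{ for every non-neighbor }w\text{ of }v\}.\tag{2}$$

This set is always a clique. Hence at most $\omega^s$ tuples in $[N]^s$ have all their entries in it. We will attach one slab to each tuple in such a way that few other overlaps occur.

**Lemma 4.** *Fix an integer $s\ge2$. Given a graph on $N\ge2$ vertices, put $J=N^s$. In deterministic polynomial time one can construct affine functions*

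$$h_j(z,\mathbf x)=z+\mathbf p_j^T\mathbf x+r_j,\qquad j\in[J],$$

*on $\mathbb R\times\mathbb R^N$, with integer coefficients, such that:*

1. *for some $\mathbf x^*\in\{\pm1\}^N$, at least $\omega^s$ of them vanish at $(0,\mathbf x^*)$;*
2. *at every point, at most $\omega^s+3N^2$ of them satisfy $|h_j|\le1$.*

*A randomized construction has the same properties with probability $1-o(1)$, and also has $\|\mathbf p_j\|_1,|r_j|\le2NJ$.*

The proof is in Appendix A.1.

## 5 Lower bounds

### 5.1 A single layer

Our first theorem concerns the setting of [1].

**Theorem 1.** *Assume randomized Almost-ETH, and fix $0<\delta<1/4$. Consider affine-ReLU functions $\mathbf f$ with $\mathbf A\in\{-1,0,1\}^{m\times n}$ and $n\le m^\delta$, whose biases all equal one integer in $[-\log m,0)$. Put $F=\sum_if_i$ and $\rho=(\log m)^{1/5}$. No randomized polynomial-time algorithm distinguishes between*

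- *(a) $L(\mathbf f,\mathcal B_1^+)\ge m^{1/2-\delta}$ and $L(F,\mathcal B_1^+)\ge m^{1-\delta}$;*
- *(b) $\operatorname{Lip}(\mathbf f,\mathcal B_\rho)\le m^\delta$ and $\operatorname{Lip}(F,\mathcal B_\rho)\le m^\delta$.*

*Consequently, on $\mathcal B_1$ or $\mathcal B_1^+$, neither $L(\mathbf f,\cdot)$ nor $\operatorname{Lip}(\mathbf f,\cdot)$ can be approximated within $m^{1/2-\delta}$ in randomized polynomial time.*

*Proof.* Fix an integer $s\ge5/\delta$. Take an instance $(G,M)$ from Section 3.3 with $N$ large. Use the parameters (1), sample $H$, and condition on the conclusion of Lemma 2.

*Construction.* Set $n=P^2$ and $m=P^s$, so that $P^5\le m^\delta$. Give each edge of $H$ its own input coordinate. Any remaining coordinates get zero weights. Generate the $m$ rows independently as follows:

1. Select each vertex of $H$ independently with probability $2^{-\kappa}$.
2. Put an independent uniform sign on each edge whose two endpoints were selected, and put zero elsewhere.

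Set every bias to $-t$, where $t=\lceil\kappa/2\rceil$. Since $m\le N^{2s}$, this takes polynomial time.

*Clique case.* Fix a $\kappa$-clique in $H$. It has $K=\binom\kappa2$ edges. Let $\mathbf x^*$ equal $1/\sqrt K$ on these edges and zero elsewhere. It is a non-negative unit vector.

A row equals $+1$ on all $K$ edges with probability

$$2^{-\kappa^2}\,2^{-K}\ge P^{-3/2}.$$

By Chebyshev's inequality, with probability $1-o(1)$ there are at least $m/P^2$ such rows. Each has output $\sqrt K-t\ge1$ at $\mathbf x^*$. Lemma 1 gives $L(\mathbf f,\mathcal B_1^+)\ge\sqrt m/P$ and $L(F,\mathcal B_1^+)\ge m/P^2$. Thus (a) holds.

*Sparse case.* Put $k=256\tau^3s\kappa+1$. Since $s\kappa\le\kappa^2$, Lemma 2 shows that any $k$ distinct edges have more than $s\kappa$ endpoints. They all lie in the support of a row with probability at most $2^{-s\kappa^2}=1/m$.

By Lemma 3, for each fixed $\mathbf x'\in\mathcal B_1$ the number of rows with $\mathbf a_i^T\mathbf x'>2\sqrt k$ is binomial with mean at most one. It reaches $P^3$ with probability at most $1/(P^3)!$. Take a $(1/P)$-net of $\mathcal B_1$ with at most $(3P)^{P^2}$ points. By a union bound, with probability $1-o(1)$ the count is below $P^3$ at every point of the net.

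Every row has norm at most $\sqrt n=P$. Moving to the nearest net point thus changes each inner product by at most $1\le\sqrt k$. Consequently,

$$\#\{i:\mathbf a_i^T\mathbf x>3\sqrt k\}\le P^3\qquad\text{for all }\mathbf x\in\mathcal B_1.$$

So at most $P^3$ neurons are active at any point of the ball of radius $t/(3\sqrt k)$. For large $N$,

$$\frac t{3\sqrt k}\ge\frac{\tau^{17/2}}{6\sqrt{257s}}\ge s^{1/5}\tau^8=\rho.$$

Lemma 1 gives $\operatorname{Lip}(\mathbf f,\mathcal B_\rho)\le P\sqrt{2P^3}$ and $\operatorname{Lip}(F,\mathcal B_\rho)\le2P^4$. Both are at most $P^5$, so (b) holds.

Distinguishing (a) from (b) would therefore contradict the Hypothesis. For the last assertion, apply the first with $\delta/3$ in place of $\delta$. The resulting gap $m^{1/2-2\delta/3}$ exceeds $m^{1/2-\delta}$. ∎

The theorem has two further consequences. First, its instances satisfy $\|\mathbf A\|\le\sqrt{mn}\le m^{1/2+\delta}$. Any efficient algorithm that always returns a valid bound must return at least $m^{1/2-\delta}$ on some instances of type (b). On these it improves the naive bound $\|\mathbf A\|$ by at most a factor $m^{2\delta}$, although the true constant is at most $m^\delta$.

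Second, [1, Proposition 2] proposes the bound $\|\mathbf R_{max}\mathbf A\|$, the largest norm of $\mathbf A$ restricted to an attainable set of active neurons. With our convention for activity, this equals $\operatorname{Lip}(\mathbf f,\mathcal X)$. The suspicion in [1] that it is intractable is thus confirmed, even for very coarse approximation.

On a cube, the corners permit a much simpler reduction and a weaker assumption.

**Theorem 2.** *For every $0<\delta<1/2$, it is NP-hard to approximate either $L(\mathbf f,\mathcal C_1)$ or $\operatorname{Lip}(\mathbf f,\mathcal C_1)$ within $m^{1/2-\delta}$, where $\mathbf f$ is an affine-ReLU function with $m$ neurons.*

*Proof.* Fix an integer $s>2/\delta$. Given a graph on $[N]$, define

$$d_v(\mathbf x)=(1-x_v)+\sum_{w\text{ a non-neighbor of }v}(1+x_w).$$

For each $(v_1,\dots,v_s)\in[N]^s$, introduce the neuron $\operatorname{relu}\big(1-\sum_id_{v_i}(\mathbf x)\big)$. There are $m=N^s$ neurons. Their biases are non-positive, and their rows have norm at most $s\sqrt N$.

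On the cube, every summand of $d_v$ is non-negative. An active neuron therefore has all its $v_i$ in $\operatorname{Cl}(\mathbf x)$, so at most $\omega^s$ neurons are active at any point. At the corner that is $+1$ on a maximum clique and $-1$ elsewhere, $\omega^s$ neurons output $1$. By Lemma 1,

$$\omega^{s/2}/\sqrt N\le L(\mathbf f,\mathcal C_1)\le\operatorname{Lip}(\mathbf f,\mathcal C_1)\le s\sqrt{2N}\,\omega^{s/2}.$$

If $\widehat Q$ approximates either constant within $m^{1/2-\delta}$, then $(\sqrt N\widehat Q)^{2/s}$ approximates $\omega$ within $O(N^{1-2\delta+2/s})$. This is NP-hard by Fact 1. ∎

### 5.2 Multiple layers

Adding a single linear output doubles the exponent and makes the global constant equally hard.

**Theorem 3.** *Fix $0<\delta<1$, and let $\mathcal X$ be $\mathbb R^n$, $\mathcal B_1$ or $\mathcal C_1$. Consider scalar networks $F$ with one hidden layer of $m$ neurons and output weights $\pm1$. It is NP-hard to approximate $\operatorname{Lip}(F,\mathcal X)$ within $m^{1-\delta}$. This remains true when inputs are measured in any $\ell_p$ norm, $1\le p\le\infty$.*

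*Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, this ratio cannot be achieved in polynomial time even when all weights and biases are integers of magnitude at most $m^2$.*

*Proof.* Apply Lemma 4 with $s>4/\delta$. Put $\Lambda=\max(1,\max_j\|\mathbf p_j\|_1)$ and

$$\psi(y)=\operatorname{relu}(y+1)-\operatorname{relu}(y-1),\qquad F(z,\mathbf x)=\sum_{j=1}^J\psi\big(h_j(N\Lambda z,N\mathbf x)\big).$$

This network has $m=2N^s$ neurons. The function $\psi$ has slope one on $(-1,1)$ and slope zero outside $[-1,1]$. Away from the switching hyperplanes, the gradient of $F$ is therefore the sum of $N(\Lambda,\mathbf p_j)$ over those $j$ with $|h_j(N\Lambda z,N\mathbf x)|<1$. If there are $d$ such indices, then

$$N\Lambda d\le\|\nabla F\|_\infty\le\|\nabla F\|_1\le2N\Lambda d.$$

The Lipschitz constant is the largest dual norm of the gradient over the linear regions meeting the interior of $\mathcal X$. By Lemma 4, we have $d\ge\omega^s$ near the interior point $(0,\mathbf x^*/N)$, and $d\le\omega^s+3N^2\le4N^2\omega^s$ everywhere. For every $p$, it follows that

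$$\omega^s\le\frac{\operatorname{Lip}(F,\mathcal X)}{N\Lambda}\le8N^2\omega^s.$$

Dividing by $N\Lambda$ and taking an $s$-th root turns an $m^{1-\delta}$-approximation into an $O(N^{1-\delta+2/s})$-approximation of $\omega$. Fact 1 proves the first assertion.

With the randomized construction of Lemma 4, all weights and biases have magnitude at most $2N^2J\le m^2$. This proves the second. ∎

Together with [8], this accounts for every depth. Under the stated assumptions, the best polynomial-time ratio for $\operatorname{Lip}$ on a ball or cube has exponent $1/2$ for an affine-ReLU function and exponent $1$ for one hidden layer. From two hidden layers on, no finite ratio is possible.

## 6 Conclusion

We have determined the optimal approximation exponents for the Lipschitz constants of affine-ReLU functions and of networks with one hidden layer. Elementary bounds attain both. In particular, the bound of [1] has the optimal exponent for $\operatorname{Lip}$, and its refinement in [2] has the optimal exponent for $L$ on the ball.

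Theorem 1 uses an assumption stronger than $\mathrm P\ne\mathrm{NP}$, and we do not know whether its ratio is NP-hard. Our hard instances also have many more neurons than effective input dimensions, and they are not produced by training. It would be useful to find properties of trained layers that allow better guarantees.

## 7 Broader impact

These results concern the limits of certification tools. A large certified bound need not mean that a network is sensitive, and no efficient general-purpose tool can always remove the discrepancy. Valid upper bounds remain safe to use.

## A Appendix

### A.1 Proofs

**Proof of Proposition 2.** A neuron whose affine function does not take both signs on $\mathcal X$ is affine there. Group the other neurons by their switching hyperplanes. Using $\operatorname{relu}(y)=(y+|y|)/2$, we can write on $\mathcal X$

$$\mathbf W\mathbf f(\mathbf x)=\mathbf J_0\mathbf x+\mathbf c+\sum_{j=1}^{m'}\mathbf u_j\,|\mathbf p_j^T\mathbf x+r_j|,\qquad m'\le m,$$

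where the hyperplanes are distinct and meet the interior of $\mathcal X$. On each cell of their arrangement, the Jacobian is $\mathbf J_0+\sum_j\pm\mathbf u_j\mathbf p_j^T$. The Lipschitz constant $Q$ is the largest norm of these Jacobians over cells meeting the interior.

Hyperplane $j$ contains an interior point of $\mathcal X$ that lies on no other hyperplane. The Jacobians on its two sides differ by $2\mathbf u_j\mathbf p_j^T$, so $\|\mathbf u_j\|\|\mathbf p_j\|\le Q$. Let $\mathbf J_*$ be the Jacobian at any interior point off the hyperplanes. Then

$$Q\le\|\mathbf J_*\|+2\sum_j\|\mathbf u_j\|\|\mathbf p_j\|\le(2m+1)Q.$$

Output the middle expression. To find a suitable point, fix an interior point $\mathbf x_0$ and try $mn+1$ small rational values of $\theta$ on the curve $\mathbf x_0+(\theta,\theta^2,\dots,\theta^n)$. Each hyperplane meets this curve at most $n$ times. ∎

**Proof of Lemma 2.** In the clique case, the number of sampled clique vertices is binomial with mean $q\ge2\kappa$. Chebyshev's inequality proves part 1. From now on, assume the sparse case.

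*Step 1: few vertices have many neighbors in a given set.* For vertex sets $W$ and $B$, let $e(W,B)$ count the adjacent pairs in $W\times B$.

Suppose first that $|W|,|B|\le M$. Their union lies in a set of size between $M$ and $2M$. Averaging over its $M$-subsets shows that this set has edge density at most $\gamma$. Each edge is counted at most twice, so $e(W,B)\le4\gamma M^2$. For larger $W$, we average over the $M$-subsets of $W$. In both cases,

$$e(W,B)\le4\gamma M\max(|W|,M)\qquad\text{whenever }|B|\le M.\tag{3}$$

Call a vertex *heavy for $W$* if it has more than $\max(|W|,M)/q^2$ neighbors in $W$. By (3), any set of at most $M$ heavy vertices has size at most $4\gamma q^2M\le M/q^2<M$. Hence there are at most $M/q^2$ heavy vertices in all.

*Step 2: a family of sets that the sample rarely meets.* Let $\Gamma(D)$ be the set of common neighbors of $D$ in $G$, with $\Gamma(\emptyset)=V(G)$. Define

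$$Z(D)=\begin{cases}\Gamma(D),&|\Gamma(D)|\le M/q^2,\\ \{v:v\text{ is heavy for }\Gamma(D)\},&\text{otherwise,}\end{cases}\qquad Z^*(R)=\bigcup_{\substack{D\subseteq R\\|D|\le\tau}}Z(D).$$

These sets do not depend on $U$, and $|Z(D)|\le M/q^2$.

If $|R|\le\kappa^2$, the union has at most $(\kappa^2+1)^\tau\le\sqrt q$ terms for large $N$. So $|U\cap Z^*(R)|$ is binomial with mean at most $q^{-1/2}$. A binomial variable with mean $\lambda$ reaches $j$ with probability at most $\lambda^j$. Therefore

$$\Pr\big[|U\cap Z^*(R)|\ge4\tau|R|\big]\le q^{-2\tau|R|}\le N^{-2|R|}.$$

By a union bound, with probability at least $1-2/N$,

$$|U\cap Z^*(R)|<4\tau|R|\qquad\text{for all }R\subseteq V(G)\text{ with }1\le|R|\le\kappa^2.\tag{4}$$

Fix such a $U$. Extending $D$ to a set of size $\tau$ in (4) also gives

$$|U\cap Z(D)|<4\tau^2\qquad\text{whenever }|D|\le\tau.\tag{5}$$

*Step 3: if $R\subseteq U$ and $v$ has at least $4\tau^2$ neighbors in $R$, then $v\in Z^*(R)$.* Start with $D=\emptyset$. While $|\Gamma(D)|>M/q^2$, and for at most $\tau$ steps, add to $D$ a neighbor of $v$ from $R\setminus Z(D)$. Such a neighbor exists by (5).

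The added vertex is not heavy for $\Gamma(D)$, so the new common neighborhood has size at most $\max(|\Gamma(D)|,M)/q^2$. After $j$ steps,

$$|\Gamma(D)|\le\max(N/q^{2j},\,M/q^2).$$

Since $N/q^{2\tau}\le1\le M/q^2$, the process ends with $|D|\le\tau$ and $|\Gamma(D)|\le M/q^2$. Every member of $D$ is adjacent to $v$. Thus $v\in\Gamma(D)=Z(D)\subseteq Z^*(R)$.

*Step 4: there is no small dense subgraph.* Suppose part 2 fails for some set. Repeatedly deleting vertices of degree at most $256\tau^3$ from it leaves a nonempty $S\subseteq U$, of size $u\le\kappa^2$, with minimum degree greater than $256\tau^3$.

Let $R$ contain each vertex of $S$ independently with probability $1/(32\tau)$. For $v\in S$, the number of its neighbors in $R$ is binomial with mean at least $8\tau^2$. By Chebyshev's inequality, it is below $4\tau^2$ with probability at most $1/(2\tau^2)\le1/8$. By Markov's inequality, this happens for more than $u/2$ vertices with probability at most $1/4$. Also, $|R|>u/(16\tau)$ with probability at most $1/2$.

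Hence there is a set $R\subseteq S$, of size at most $u/(16\tau)$, in which at least $u/2$ vertices of $S$ each have $4\tau^2$ or more neighbors. This set is nonempty. Step 3 and (4) give

$$u/2\le|U\cap Z^*(R)|<4\tau|R|\le u/4,$$

a contradiction. ∎

**Proof of Lemma 4.** Define the affine functions

$$\phi_0=z,\qquad\phi_v=x_v-1,\qquad\phi_{N+v}=x_v+1\qquad(v\in[N]).$$

Number the tuples in $[N]^s$ by $j\in[J]$. Let $I_j\subseteq[2N]$ contain the entries of tuple $j$, together with $N+w$ for every non-neighbor $w$ of any entry. Put

$$h_j=\phi_0+\sum_{i\in I_j}c_{ji}\phi_i,$$

with positive integers $c_{ji}$ to be chosen.

Let $\mathbf x^*$ be $+1$ on a maximum clique and $-1$ elsewhere. If tuple $j$ lies in this clique, every term of $h_j$ vanishes at $(0,\mathbf x^*)$. This proves property 1 for any coefficients.

For property 2, call $j$ *accidental* at a point if $|h_j|\le1$ there but $|\phi_i|\ge1$ for some $i\in I_j$. If $|h_j|\le1$ and $j$ is not accidental, then tuple $j$ lies in the clique $\operatorname{Cl}(\mathbf x)$ of (2). There are at most $\omega^s$ such indices. It remains to bound the accidental ones.

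*Deterministic coefficients.* Let $\beta=17N^2$ and $c_{ji}=\beta^{ij}$. These numbers have polynomially many bits.

Fix a point and an accidental $j$. Among the terms $\beta^{ij}\phi_i$ with $i\in I_j\cup\{0\}$, the largest has magnitude $T\ge2$. Since $|h_j|\le1$, the other terms have total magnitude at least $T/2$. There are at most $2N$ of them, so one has magnitude at least $T/(4N)$. Hence there are indices $0\le i<i'\le2N$, with $\phi_i$ and $\phi_{i'}$ nonzero, such that

$$\frac1{4N}\le\beta^{(i'-i)j}\left|\frac{\phi_{i'}}{\phi_i}\right|\le4N.$$

Increasing $j$ by one multiplies the middle expression by at least $\beta>16N^2$. At the fixed point, each pair $(i,i')$ therefore accounts for at most one $j$. So there are at most $\binom{2N+1}2\le3N^2$ accidental indices.

*Random coefficients.* Choose the $c_{ji}$ independently and uniformly from $[J]$. The size bounds in the lemma are immediate.

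At a fixed point, index $j$ is accidental with probability at most $3/J$. Indeed, if $|\phi_i|\ge1$ and the other coefficients are fixed, at most three values of $c_{ji}$ give $|h_j|\le1$.

Consider systems of at most $N+1$ equations of the form $h_j=\pm1$. There are at most $(2J+1)^{N+1}$ of them. Call the minimum-norm solution of a consistent system its *test point*. Every nonempty intersection of the slabs $\{|h_j|\le1\}$ contains a test point, because a minimal face of this polyhedron is the full solution set of such a system. It therefore suffices to prove property 2 at the test points.

Fix a system and condition on the coefficients of its equations. This determines its test point, if it has one, and leaves the remaining functions independent. The probability that at least $N^2$ of them are accidental there is at most

$$\binom J{N^2}(3/J)^{N^2}\le\frac{3^{N^2}}{(N^2)!}.$$

Multiplied by $(2J+1)^{N+1}$, this tends to zero. With probability $1-o(1)$, every test point thus lies in at most $\omega^s+N^2+N+1\le\omega^s+3N^2$ slabs. ∎

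### A.2 Single-neuron constants for various domains

Consider $f(\mathbf x)=\operatorname{relu}(\mathbf a^T\mathbf x+b)$. Let $\mathbf a^+$ and $\mathbf a^-$ be the positive and negative parts of $\mathbf a$.

If the neuron is active somewhere in $\mathcal X$, it is active on an open subset of $\mathcal X$, so $\operatorname{Lip}(f,\mathcal X)=\|\mathbf a\|$. Otherwise both constants are zero. The maximum of $\mathbf a^T\mathbf x+b$ is $\epsilon\|\mathbf a\|+b$ on $\mathcal B_\epsilon$, $\epsilon\|\mathbf a^+\|+b$ on $\mathcal B_\epsilon^+$, and $\epsilon\|\mathbf a\|_1+b$ on $\mathcal C_\epsilon$. Assume below that this maximum is positive.

If $b>0$, the neuron is affine near the origin, and small perturbations attain $L$. If $b\le0$, the quotient defining $L$ is non-decreasing along each ray, so it suffices to take the last point of the ray in $\mathcal X$. This gives the following values.

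| Domain | $L(f,\mathcal X)$ for $b>0$ | $L(f,\mathcal X)$ for $b\le0$ |
|---|---|---|
| $\mathcal B_\epsilon$ | $\lVert\mathbf a\rVert$ | $\lVert\mathbf a\rVert+b/\epsilon$ |
| $\mathcal B_\epsilon^+$ | $\max(\lVert\mathbf a^+\rVert,\lVert\mathbf a^-\rVert)$ | $\lVert\mathbf a^+\rVert+b/\epsilon$ |
| $\mathcal C_\epsilon$ | $\lVert\mathbf a\rVert$ | $\max_{\lVert\mathbf u\rVert\le1}\big(\mathbf a^T\mathbf u+(b/\epsilon)\lVert\mathbf u\rVert_\infty\big)$ |

The last entry is the maximum of a concave function over a ball. Its value is at least $(\epsilon\|\mathbf a\|_1+b)/(\epsilon\sqrt n)$, so the ellipsoid method computes it to the required relative accuracy in polynomial time. On $\mathbb R^n$, both constants equal $\|\mathbf a\|$.
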